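# Saturated Aloha with Contention Windows: Untruncated Binary Exponential Backoff Decouples at Every Load in the Large-Window Limit

Claude

*Autonomous unpublished manuscript*

*Abstract*— The standard analysis of backoff protocols assumes that attempts collide independently with a constant probability. Existing proofs of this decoupling assumption replace the contention window by a memoryless retransmission probability. This paper proves it for the contention window itself. We consider *n* saturated nodes with initial window *W*, in the limit $W\to\infty$, $n/W\to\mu$. If the window is multiplied by a factor of at least two after each collision and there is no cutoff phase, then for every $\mu>0$ the network has a stationary regime, and its throughput, phase distribution and access delay distribution converge to those given by Bianchi's fixed point. The same holds with any finite cutoff phase when the predicted collision probability is at most 1/2.

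We also prove decoupling for general backoff times with a bounded nonincreasing density and finite moments, under an explicit load condition. For binary backoff with five or six doublings, it follows that the window-based and probability-based models have the same limiting throughput and mean access delay whenever $\mu\le 2$.

*Index Terms*—Slotted Aloha, exponential backoff, contention window, decoupling assumption, access delay, mean-field limit

## I. INTRODUCTION

Backoff protocols are implemented with contention windows: after each attempt, a node draws a counter uniformly from its current window and counts down. They are usually analyzed with retransmission probabilities, which make the backoff time memoryless. Dai and Lee [1] asked whether the second model can stand in for the first. They found that the phase distribution and the mean access delay depend only on the mean backoff times, and that windows reduce the second moment of the access delay.

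Their derivation assumes that attempts succeed independently with a constant probability *p*. The same *decoupling assumption* underlies Bianchi's model of IEEE 802.11 [3], the analysis of Exponential Backoff in [4], and the extensions in [5], [6]. Whether it holds is a question about the coupled network, and the answer could depend on the backoff distribution. A unique fixed point does not settle it, because the attempt rate of a large network may oscillate [9], [10].

For the probability-based model, mean-field theory reduces the question to the global stability of an ordinary differential equation [7]–[10]. Bordenave, McDonald and Proutière [7] proved stability for untruncated binary backoff when *n* times the initial attempt probability is below $\ln 2$. Cho, Le Boudec and Jiang [10] proved it for finitely many phases when *n* times each attempt probability is at most 1. In our notation both require $\mu\le1/2$. Recurrence of the probability-based model is studied in [11], [12].

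To our knowledge, no corresponding theorem is available for contention windows, although these are what the model of [3] describes. The counters make the mean-field state infinite-dimensional even with finitely many phases. In addition, the dynamics stop being monotone when the attempt rate exceeds one per slot, which cannot be ruled out in advance when *n*/*W* is large.

Theorem 1 below proves decoupling for window-based Exponential Backoff with retransmission factor $q\le1/2$ at every value of $\mu$. With a finite cutoff phase, it applies whenever the fixed point has $p\ge1/2$. Theorem 2 treats general backoff distributions under a load condition, and makes the comparison of the two models rigorous.

The proof of Theorem 1 rests on two facts. First, when windows at least double, a high attempt rate can fall only logarithmically in time. We deduce that the attempt rate, truncated at $\ln2$, is a supersolution of a monotone equation. Second, because every packet eventually succeeds, a stationary supersolution must be constant.

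All results concern saturated nodes, which is the regime of the stable point $p_A$ in [2]. They are limits as $W\to\infty$ with *n*/*W* convergent. They do not cover the unit initial window used in [1], or the queueing delay of unsaturated nodes.

Section II describes the model and states the main theorem, and Section III proves it. Section IV compares the backoff models, and Section V concludes. The passage between the finite network and its limit is carried out in the appendices.

## II. WINDOW-BASED *K*-EXPONENTIAL BACKOFF

### A. Network Model

Each of *n* nodes always has a head-of-line (HOL) packet. An attempt succeeds if no other node transmits in the same slot. After a success, the node enters phase 0 with a new packet. After a collision in phase *i*, it enters phase $\min(i+1,K)$, where $1\le K\le\infty$ is the cutoff phase. On entering phase *i*, the node schedules its next attempt

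$$Y_i=\lceil W w_i Z\rceil \text{ slots later},\qquad w_i=q^{-\min(i,K)}. \tag{1}$$

Here $0<q<1$, and *Z* is drawn independently each time. We assume that *Z* has mean 1/2, finite moments of all orders, and a nonincreasing density $\phi\le b$ on $[0,\infty)$. Write $\bar\Phi(x)=\Pr\{Z>x\}$ and $m_i=w_i/2$.

- In the *window-based model*, *Z* is uniform on [0,1]. Thus $Y_i$ is uniform on $\{1,\dots,Ww_i\}$ when $Ww_i$ is an integer.
- In the *probability-based model*, *Z* is exponential, so $Y_i$ is geometric.

The phases and counters form a Markov chain on a countable state space. A *stationary regime* is a stationary version of this chain. With $q=1/2$, the window-based model is the coupled system behind [3], with time counted in backoff slots.

### B. The Decoupled Operating Point

Define

$$\gamma(x)=1-e^{-x},\qquad \sigma(x)=xe^{-x}, \tag{2}$$

$$\mathcal M(x)=\sigma(x)\sum_{l\ge0}\gamma(x)^l m_l=x\Big(m_0+\sum_{i=1}^K(m_i-m_{i-1})\gamma(x)^i\Big). \tag{3}$$

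The function $\mathcal M$ increases continuously from 0 to $\infty$. Its domain is $[0,\infty)$ if $K<\infty$, and $[0,-\ln(1-q))$ if $K=\infty$. Hence each load $\mu>0$ determines a unique attempt rate $G^*$ and probability of success *p* by

$$\mathcal M(G^*)=\mu,\qquad p=e^{-G^*}. \tag{4}$$

This is the large-window form of Bianchi's fixed-point equation. The decoupling assumption predicts the phase distribution

$$\tilde f_i=\frac{\sigma(G^*)(1-p)^im_i}{\mu}\ \ (i<K),\qquad \tilde f_K=\frac{G^*(1-p)^Km_K}{\mu}, \tag{5}$$

and the scaled access delay

$$X^*=\sum_{l=0}^{N^*}w_lZ_l,\qquad \Pr\{N^*=l\}=p(1-p)^l. \tag{6}$$

Here the $Z_l$ are copies of *Z*, and $N^*,Z_0,Z_1,\dots$ are independent. Terms with index *K* are omitted when $K=\infty$.

**Definition.** The network *decouples at load* $\mu$ if the following holds whenever $W\to\infty$ and $n/W\to\mu$. A stationary regime exists for all large *W*, and along any choice of stationary regimes:

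1) The fractions of idle and of successful slots, among *W* consecutive slots, converge in probability to *p* and $\sigma(G^*)$.
2) The fraction of nodes in phase *i* converges in probability to $\tilde f_i$.
3) If *N* is the number of collisions of a typical packet and *X* its access delay, then $(N,X/W)$ converges in law to $(N^*,X^*)$, and $\mathrm E[X]/W\to\mu/\sigma(G^*)$.
4) If $K=\infty$, then $\mathrm E[(X/W)^k]\to\mathrm E[(X^*)^k]$ for every $k\ge1$. This limit is finite exactly when $1-p<q^k$.

### C. Main Result

**Theorem 1.** *Consider the window-based model with $q\le1/2$. If $K=\infty$, the network decouples at every load $\mu>0$. If $K<\infty$, it decouples at every load for which $p\ge1/2$.*

For $K=\infty$, Theorem 1 gives

$$\frac{\mathrm E[X]}{W}\to\frac{q}{2(p+q-1)},$$

and the second moment of $X/W$ stays bounded exactly when $q>\sqrt{1-p}$. These are the counterparts of Eqs. (25) and (24) of [1] for the coupled network. If $\mu$ is then sent to infinity, *p* tends to $1-q$ and the throughput tends to $-(1-q)\ln(1-q)$, as predicted in [2], [4].

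For binary backoff with $K<\infty$, the condition $p\ge1/2$ reads $\mu\le(K+2)(\ln2)/4$.

## III. ANALYSIS OF THE ATTEMPT RATE

Subsections A and B apply to every backoff distribution allowed in Section II.A.

### A. The Limiting Equations

Measure time in units of *W* slots. Let $a_i(t)$ be the rate of attempts from phase *i*, let $r_i(t)$ be the rate of entries into phase *i*, and put $\phi_i(x)=\phi(x/w_i)/w_i$. The limiting equations are

$$a_i=\phi_i*r_i,\qquad G=\sum_{i=0}^Ka_i, \tag{7}$$

$$r_0=\sigma(G),\qquad r_i=\gamma(G)a_{i-1}\ \ (0<i<K),\qquad r_K=\gamma(G)(a_{K-1}+a_K), \tag{8}$$

$$\sum_{i=0}^Kx_i(t)\le\mu,\qquad x_i(t)=\int_0^\infty\bar\Phi(u/w_i)\,r_i(t-u)\,du. \tag{9}$$

A *solution* is a family of nonnegative locally integrable functions satisfying (7)–(9) on the whole real line. The inequality in (9) allows for nodes that have escaped to very deep phases.

**Lemma 1.** *Let $W\to\infty$, $n/W\to\mu$ and $L/W\to\infty$. Start the networks in arbitrary states, and place the time origin at a uniformly random slot in $\{1,\dots,L\}$. Every subsequence has a further subsequence along which the rescaled rates converge in law to a stationary random solution of (7)–(9). Jointly, the idle and successful slots have limiting densities $e^{-G}$ and $\sigma(G)$, and the number of phase-i nodes at the origin, divided by W, is asymptotically at least $x_i(0)$.*

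Proof: See Appendix I. □

Choose a positive measure $\nu$ on $[0,\infty)$, of finite total mass $\kappa$, such that

$$\phi(x)\le\int_{[0,x]}\bar\Phi(x-y)\,\nu(dy). \tag{10}$$

Atoms of mass $2b$ at 0 and at $1/(2b)$ always work. In the probability-based model, an atom of mass $\kappa=2$ at 0 works. In the window-based model, take a unit atom at 0 plus the density $e^y$ on [0,1]. The right side of (10) then equals 1 on [0,1], and $\kappa=e$.

By (10), $a_i(t)\le w_i^{-1}\int x_i(t-w_iy)\,\nu(dy)$. Also $\sigma\le e^{-1}$, and induction on *i* in (7)–(8) propagates this bound. Every solution therefore satisfies

$$a_i\le\kappa\mu/w_i\ \ (i\le K),\qquad a_i,\,r_i\le e^{-1}\ \ (i<K). \tag{11}$$

In particular, *G* is bounded and continuous.

Now iterate (7)–(8), following each attempt back to the time its packet became the HOL packet. Since $\sup\gamma(G)<1$, no remainder is left, and

$$G=\mathcal TG,\qquad (\mathcal TH)(s)=\sum_{l\ge0}\mathrm E_Z\Big[\sigma(H(t_0))\prod_{j=1}^l\gamma(H(t_j))\Big]. \tag{12}$$

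In the *l*-th term, $t_{l+1}=s$ and $t_{j+1}-t_j=w_jZ_j$ for $0\le j\le l$. The operator $\mathcal T$ fixes every constant. It is monotone on functions with values in [0,1], because $\sigma$ and $\gamma$ increase there.

### B. A Truncation Criterion

Write $x\wedge y=\min(x,y)$. The next lemma is a nonlinear relative of the classical fact that bounded superharmonic functions of an irreducible recurrent Markov chain are constant.

**Lemma 2.** *Let H be a stationary process with continuous paths and values in [0,1]. If $\mathcal TH\le H$, then almost every path of H is constant.*

Proof: Fix $0<d\le1$ and put $H_d=H\wedge d$. Monotonicity gives $\mathcal TH_d\le\mathcal TH\wedge\mathcal Td\le H_d$.

Multiply $\mathcal TH_d(0)$ by $e^{-H_d(0)}$ and take expectations. By stationarity, each term can be shifted so that $t_0=0$. Writing $\gamma_j=\gamma(H_d(t_j))$, we obtain

$$\mathrm E\big[e^{-H_d(0)}\mathcal TH_d(0)\big]=\mathrm E\Big[\sigma(H_d(0))\sum_{l\ge0}\gamma_1\cdots\gamma_l(1-\gamma_{l+1})\Big]=\mathrm E\big[e^{-H_d(0)}H_d(0)\big], \tag{13}$$

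since the sum telescopes to 1. Hence $\mathcal TH_d(0)=H_d(0)$ almost surely.

On the event $H(0)\ge d$, this says $\mathcal TH_d(0)=\mathcal Td$. Each term of the left side is at most the corresponding term of the right side, so the terms with $l=0$ agree:

$$\mathrm E_Z\,\sigma(H_d(-Z))=\sigma(d).$$

Choose $u_0>0$ with $\phi>0$ on $[0,u_0]$. By continuity, $H\ge d$ on $[-u_0,0]$.

Letting *d* range over the rationals, we get $H(-u)\ge H(0)$ almost surely for $0\le u\le u_0$. The two variables have the same law, so they are equal. Stationarity and continuity complete the proof. □

**Proposition 1.** *Suppose there is $c\in[G^*,1]$ such that every solution of (7)–(9) satisfies*

$$\mathcal T(G\wedge c)(s)\le G(s)\quad\text{whenever }G(s)<c. \tag{14}$$

*Then the network decouples at load $\mu$.*

Proof: Let *G* be a stationary random solution. Since $\mathcal T(G\wedge c)\le c$, condition (14) gives $\mathcal T(G\wedge c)\le G\wedge c$. By Lemma 2, each path of *G* either is a constant below $G^*$ or satisfies $G\ge G^*$ everywhere.

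Suppose the second event has positive probability, and condition on it. The event is shift-invariant, so the process remains stationary, and (7) gives $\mathrm Ea_i=\mathrm Er_i$. Put $S_i=\sum_{j=i}^Ka_j$. By (8),

$$\mathrm ES_i=\mathrm E[\gamma(G)S_{i-1}]\ge(1-p)\,\mathrm ES_{i-1},\qquad 1\le i\le K.$$

Thus $\mathrm ES_i\ge(1-p)^i\,\mathrm EG$. Taking expectations in (9) and using (3)–(4),

$$\mu\ge\sum_im_i\,\mathrm Ea_i=m_0\,\mathrm EG+\sum_{i=1}^K(m_i-m_{i-1})\,\mathrm ES_i\ge\frac{\mathrm EG}{G^*}\,\mu.$$

Hence $G\equiv G^*$ on this event. We have shown:

$$\text{every stationary random solution has constant paths, with }G\le G^*. \tag{15}$$

Appendix II deduces decoupling from (15). □

### C. Proof of Theorem 1

The hypotheses give $G^*\le\ln2$. We verify (14) with $c=\ln2$, and write $H=G\wedge\ln2$. Since $\sigma(2\ln2)=\sigma(\ln2)$, we have $\sigma(G)\ge\sigma(H)$ wherever $G\le2\ln2$. Only larger values of *G* need attention.

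*1) The cutoff phase.* Suppose $K<\infty$. Since $w_i\le2^{i-K}w_K$ for $i\le K$,

$$\mu\le\mathcal M(\ln2)=\frac{\ln2}4\sum_{l\ge0}2^{-l}w_l\le\frac{\ln2}4(K+2)2^{-K}w_K.$$

By (11), $a_K\le0.472\,(K+2)2^{-K}$.

If $K\le2$, then $G\le K/e+a_K<1.21<2\ln2$, and (14) follows termwise from (12). If $K\ge3$, then $a_K<e^{-1}$, and so $r_K\le2/e$. From now on, $3\le K\le\infty$.

*2) The attempt rate falls slowly.* Put $v_i=w_i$ for $i\le K$ and $v_i=2^{i-K}w_K$ for $i>K$. Then $v_0=1$, $v_i\ge w_i$ and $v_{i+1}\ge2v_i$. In the window-based model,

$$a_i(t)=\frac1{w_i}\int_{t-w_i}^tr_i(u)\,du. \tag{16}$$

Over a time *u*, the rate $a_i$ with $i<K$ can therefore fall by at most $e^{-1}\min(1,u/v_i)$. If $K<\infty$, the rate $a_K$ can fall by at most

$$e^{-1}\min(1,2u/w_K)\le e^{-1}\sum_{i\ge K}\min(1,u/v_i).$$

For $u\le v_j$ we have $\sum_{i\ge0}\min(1,u/v_i)\le j+2$. Hence

$$G(t+u)\ge G(t)-(j+2)/e\qquad\text{for }0\le u\le v_j. \tag{17}$$

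We also need a sharper bound over short times. Differentiate (16), sum over *i*, and discard all positive terms except $r_0(t)$. Since $\sum_i\sup r_i/w_i\le2/e$, the function *G* is Lipschitz and

$$G'(t)\ge\sigma(G(t))-2/e\qquad\text{almost everywhere}. \tag{18}$$

*3) Comparison along each path.* Let $G(s)<\ln2$, and take any path $t_0\le\dots\le t_{l+1}=s$ in (12). Its steps satisfy $t_{j+1}-t_j\le w_j$, so $t_j-t_0\le v_j$.

Put $g(y)=\max\{1,2\gamma(y)\}$ for real *y*. This function is nondecreasing, and $\gamma(G)=\gamma(H)g(G)$. It suffices to show that if $x=G(t_0)>2\ln2$, then

$$\sigma(x)\prod_{j=1}^lg(G(t_j))\ge\sigma(\ln2)=0.3465\ldots \tag{19}$$

Indeed, the integrand of $\mathcal TG(s)$ then dominates that of $\mathcal TH(s)$ on every path, which gives (14).

*Case $2\ln2<x\le2.4$.* While $G\in[\ln2,2.4]$, inequality (18) gives $G'\ge\sigma(2.4)-2/e>-0.52$. Since $t_1-t_0\le1$, it follows that

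$$G(t_1)\ge x-0.52>\ln2.$$

Thus $t_1\ne s$, so $l\ge1$, and the left side of (19) is at least $2\sigma(x)\gamma(x-0.52)$. This function is log-concave. It exceeds 0.40 at $x=2\ln2$ and 0.36 at $x=2.4$, so (19) holds.

*Case $x>2.4$.* By (17), $G(t_j)\ge x-(j+2)/e$ for $1\le j\le l+1$. Since $G(t_{l+1})<\ln2$, we have $g(x-(j+2)/e)=1$ for every $j\ge l+1$. The left side of (19) is therefore at least

$$\Psi(x)=\sigma(x)\prod_{j\ge1}g\big(x-(j+2)/e\big).$$

For $x\ge2.4$,

$$\frac{\Psi(x+1/e)}{\Psi(x)}=\frac{\sigma(x+1/e)}{\sigma(x)}\,g(x-2/e)\ge e^{-1/e}\cdot2\gamma(1.66)>1.1.$$

It is thus enough to check $2.4\le x\le2.8$. There

$$\Psi(x)\ge4\,\sigma(x)\,\gamma(x-3/e)\,\gamma(x-4/e).$$

The right side is log-concave. It exceeds 0.38 at $x=2.4$ and 0.40 at $x=2.8$. This proves (19), and Theorem 1 follows from Proposition 1. □

## IV. COMPARISON OF BACKOFF MODELS

### A. General Backoff Distributions

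Suppose $G^*\le1$, and let $G_S\ge1$ solve $\sigma(G_S)=\sigma(G^*)$. This is the level $-\ln p_S$ of [2], evaluated at the saturation throughput. Lee and Dai used it as a safety threshold for their approximate dynamics. It plays the same role for the exact equations (7)–(9).

**Theorem 2.** *Let Z be as in Section II.A, with any $0<q<1$ and $1\le K\le\infty$. Suppose that $G^*\le1$ and that, for some finite integer $0\le j\le K$,*

$$x>\frac1e\sum_{i=0}^{j-1}\gamma(x)^i+\kappa\mu\sum_{i=j}^K\frac1{w_i}\qquad\text{for all }x>G_S. \tag{20}$$

*Then the network decouples at load $\mu$. In particular, it decouples whenever $\mu\le(1-q)/\kappa$.*

Proof: Let $\bar G=\sup G$ for a solution. By (7)–(8), $a_i\le e^{-1}\gamma(\bar G)^i$ for $i<j$. Bound the remaining phases by (11). Then $\bar G$ is at most the right side of (20) at $x=\bar G$, which forces $\bar G\le G_S$. Hence $\sigma(G)\ge\sigma(G\wedge G^*)$ everywhere, and (14) holds termwise with $c=G^*$.

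For the last assertion, integrating (10) gives $\kappa\ge2$. Thus $G^*\le2\mu\le1$ by (3), and (20) holds with $j=0$. □

### B. Throughput and Mean Access Delay

**Corollary 1.** *Let $q=1/2$, $K\in\{5,6\}$ and $\mu\le2$. Then both the window-based and the probability-based networks decouple. They have the same limiting throughput, phase distribution and mean access delay.*

Proof: For $K=5$ we have $\mathcal M(0.8425)>2.002$, and $\mathcal M$ increases with *K*. So $G^*<0.8425$. Since

$$\sigma(0.8425)<0.36282<\sigma(1.175),$$

we get $G_S>1.175$.

Take $j=K$ and use $\kappa\le e$. At $x=1.175$, the right side of (20) is below 1.174 for $K=5$ and below 1.147 for $K=6$. For $x\ge1$, its derivative is at most

$$e^{-1}\sum_{i=1}^5i\,\gamma(x)^{i-1}(1-\gamma(x))\le\frac5{2e}<1,$$

because each term of the sum is at most 1/2. Hence (20) holds. The limits in question do not depend on $\phi$. □

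Table I summarizes the ranges for binary backoff. The bound $\mu\le2$ corresponds to 64 nodes for the IEEE 802.11b values $W=32$, $K=5$, and to 32 nodes for the 802.11a values $W=16$, $K=6$. No error bound at these finite windows is claimed.

Table I. LOADS AT WHICH DECOUPLING IS PROVED HERE, $q=1/2$.

| Cutoff phase | Window-based | Probability-based |
|---|---|---|
| $K=\infty$ | every $\mu$ | $\mu\le1/4$ |
| any $K<\infty$ | $\mu\le(K+2)(\ln2)/4$ | $\mu\le1/4$ |
| $K=5,6$ | $\mu\le2$ | $\mu\le2$ |

### C. Second Moment of Access Delay

**Corollary 2.** *Let $K=\infty$, $q\le1/2$ and $1-p<q^2$. Then*

$$\frac{\mathrm E[X^2]_{win}}{\mathrm E[X^2]_{prob}}\to\frac{2+(1-p)/q}{3}<1. \tag{21}$$

Proof: By (3), the hypothesis means $\mu<-\frac{1+q}2\ln(1-q^2)$. For $q\le1/2$ this bound is below $1/4\le(1-q)/2$. So Theorem 2 applies to the probability-based model, and Theorem 1 applies to the window-based one. With $\theta=(1-p)/q$, (6) gives

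$$\mathrm E[(X^*)^2]=\frac{\mathrm E[Z^2]+\theta/(2-2\theta)}{1-\theta/q}.$$

Substituting $\mathrm E[Z^2]=1/3$ and $\mathrm E[Z^2]=1/2$ yields (21). □

## V. CONCLUSIONS

In a saturated network with a large initial window, the decoupling assumption is asymptotically exact for contention windows that grow by a factor of at least two. Without a cutoff phase, this holds at every ratio of population to window. With a cutoff phase, it holds up to collision probability 1/2. In the ranges of Section IV, the probability-based model predicts the correct throughput and mean access delay of the window-based protocol.

Three cases remain open: finite cutoff phases at loads beyond Theorems 1 and 2, factors $q>1/2$ at high load, and networks of unsaturated queues.

## APPENDIX I. PROOF OF LEMMA 1

Throughout, *C* denotes constants that do not depend on *W* or on the initial state.

*1) Entries and intensities.* An *entry* $\xi$ is the drawing of a new backoff time after an attempt in some slot $j_\xi\ge1$. Order the entries by slot and then by node. The slot and phase of an entry are known before its backoff time is drawn.

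We say that $\xi$ *hits* slot *k* if it schedules an attempt there. For an entry into phase *i*, this has conditional probability

$$\pi_\xi(k)=\Pr\{Y_i=k-j_\xi\}\le b/W.$$

As a function of *k*, $\pi_\xi$ has sum 1 and total variation at most $2b/W$. Let $\Lambda_i(k)$ be the sum of $\pi_\xi(k)$ over entries into phase *i*, and let $\Lambda=\sum_i\Lambda_i$. The attempts scheduled by the initial state number at most $n=o(L)$, so they are negligible near the random origin.

A sojourn in a phase $\ge j$ lasts longer than $Ww_j/(2b)$ with conditional probability at least 1/2. In an interval of that length, the number of such entries by one node is thus dominated by a geometric variable. It follows that

$$\big\|\,\#\{\text{entries into phases}\ge j\text{ in }\ell\text{ consecutive slots}\}\,\big\|_2\le Cn\Big(1+\frac{\ell}{Ww_j}\Big). \tag{22}$$

*2) Compactness.* Shift time to the random origin and rescale by *W*. Let $R_i$ put mass $1/W$ at each entry into phase *i*.

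By (22), on every bounded interval the expected mass of $R_i$ is bounded. So are the expected integral and total variation of $\Lambda_i$ and $\Lambda$. The measures are therefore tight in the vague topology, and the functions are tight in $L^1_{loc}$. Pass to a joint limit in law, and call the limiting functions $a_i$ and *G*. The limit is stationary because $L/W\to\infty$.

By (22), phases $\ge j$ contribute at most $C/w_j$ to the limiting mean of $\Lambda$. So $G=\sum_ia_i$ also when $K=\infty$.

The kernels $x\mapsto W\Pr\{Y_i=\lfloor Wx\rfloor\}$ converge to $\phi_i$ in $L^1$. Since the origin is uniform, an $L^1$ error $\varepsilon$ in the kernel changes $\Lambda_i$ by at most $C\varepsilon$ in expected $L^1$ norm on a unit interval. Approximating $\phi_i$ by continuous kernels of compact support gives $a_i=\phi_i*R_i$ in the limit.

*3) Collisions.* Let $\chi_\xi(k)\in[0,1]$ be weights that are known before the draw at $\xi$ and are nonincreasing in $k>j_\xi$. Let $N_k$ be the number of hits of slot *k*, and define

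$$B_k=\sum_\xi\chi_\xi(k)\mathbf 1\{\xi\text{ hits }k\},\qquad \Lambda^\chi(k)=\sum_\xi\chi_\xi(k)\pi_\xi(k).$$

We claim that the averages of

$$B_k-\Lambda^\chi(k),\qquad \mathbf 1\{N_k=0\}-e^{-\Lambda(k)},\qquad B_k\mathbf 1\{N_k=1\}-\Lambda^\chi(k)e^{-\Lambda(k)} \tag{23}$$

over any fixed rescaled interval tend to 0 in probability.

The sum of the first expression over the interval is a martingale indexed by the entries, with variance $O(W)$. This proves the first claim.

For the other two we use an exponential martingale, a standard device in Poisson approximation (cf. [13]). Fix $z\in[0,1]$ and $A>0$, and put

$$M_k=\prod_\xi\frac{(z\chi_\xi(k))^{\mathbf 1\{\xi\text{ hits }k\}}}{1-(1-z\chi_\xi(k))\pi_\xi(k)},\qquad 0^0=1.$$

The product is restricted to entries with $\sum_{\xi'<\xi}\pi_{\xi'}(k)\le A$. Each factor has conditional mean 1. So $\mathrm EM_k=1$, and $0\le M_k\le e^{2A+2}$ for large *W*.

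An entry cannot hit two different slots. For $k\ne k'$, the conditional mean of the product of its two factors therefore has the form

$$\frac{1-y-y'}{(1-y)(1-y')}\le1,\qquad y,y'\ge0.$$

Hence $\mathrm E[M_kM_{k'}]\le1$, and the average of $M_k$ over each rescaled interval tends to 1 in $L^2$.

Let $P_k$ be the product of $z\chi_\xi(k)$ over all hits of *k*. When $\Lambda(k)\le A$,

$$P_k=M_k\,e^{-\Lambda(k)+z\Lambda^\chi(k)}+O(1/W).$$

Multiply by $\zeta(\Lambda(k))$, where $\zeta$ is continuous with values in [0,1], equals 1 on $[0,A/2]$ and vanishes beyond *A*. The function $\zeta(\Lambda)e^{-\Lambda+z\Lambda^\chi}$ is bounded, and it is tight in $L^1_{loc}$ as in step 2. It can thus be approximated by step functions on a fixed grid, so $M_k$ may be replaced by 1 in the average.

The expected fraction of slots with $\Lambda>A/2$ is $O(1/A)$, and both $P_k$ and the exponential lie in [0,1]. Letting $A\to\infty$ shows that the average of $P_k-e^{-\Lambda(k)+z\Lambda^\chi(k)}$ tends to 0.

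Finally, up to errors of at most $z^2$,

$$P_k=\mathbf 1\{N_k=0\}+zB_k\mathbf 1\{N_k=1\},\qquad e^{-\Lambda+z\Lambda^\chi}=e^{-\Lambda}+z\Lambda^\chi e^{-\Lambda}.$$

Taking $z=0$, and then letting $z\downarrow0$, proves the remaining claims.

*4) The equations.* Apply (23) with $\chi=1$, and with $\chi$ the indicator of phase *i*. Idle slots have density $e^{-G}$, and successes have density $\sigma(G)$. Phase-*i* collisions have density $\gamma(G)a_i$. Hence $R_i$ has the density $r_i$ given by (8), and (7) follows from step 2.

Fix a time *t* and $A>0$. The number of phase-*i* nodes at time *t* is at least the number of phase-*i* entries in $(t-A,t)$ whose backoff time has not expired. That count differs from its compensator by a martingale with variance $O(W)$. Divided by *W*, it converges to

$$\int_0^A\bar\Phi(u/w_i)\,r_i(t-u)\,du.$$

Letting $A\to\infty$ gives the last assertion of the lemma. Summing over *i* gives (9) for rational *t*, and lower semicontinuity extends it to all *t*. □

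## APPENDIX II. COMPLETION OF THE PROOF OF PROPOSITION 1

*1) A bound valid from every state.* For every $\beta_0>1-p$ there is *T* with the following property. For all large *W*, every state of the $(n-1)$-node network and every $L\ge TW$, the expected fraction of busy slots among the next *L* is at most $\beta_0$.

If not, there would be a sequence of counterexamples with $W\to\infty$ and $L/W\to\infty$. Lemma 1 would give a stationary random solution with $\mathrm E\gamma(G)\ge\beta_0$, contradicting (15).

*2) Deep phases.* Let $K=\infty$, so that $1-p<q$. Choose $1-p<\beta_0<\beta<q$.

Consider an entry into phase *i*. Until that node's next attempt, the other nodes evolve as an $(n-1)$-node network, independently of its backoff time. The law of $Y_i$ is nonincreasing, so it is a mixture of uniform laws on sets $\{1,\dots,L\}$. The components with $L<TW$ have total weight at most $\Pr\{Y_i<TW\}\le bT/w_i$.

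By step 1, the attempt collides with conditional probability at most $\beta_0+bT/w_i$. This is at most $\beta$ for all $i\ge i_0$, where $i_0$ does not depend on *W*. Hence

$$\Pr\{\text{a new HOL packet reaches phase }i\mid\text{past}\}\le\beta^{\,i-i_0}. \tag{24}$$

*3) Existence of stationary regimes.* At most one new HOL packet appears per slot. If $K=\infty$, then $\sum_i\beta^{\,i}\mathrm EY_i<\infty$, and by step 2 each initial packet has a finite mean remaining delay. Together with (24), this shows that the time-averaged laws of the chain are tight from every initial state. If $K<\infty$, tightness follows from $\mathrm EY_i<\infty$. Every limit point of these laws is stationary.

*4) The operating point.* Take any sequence of stationary regimes, defined on the whole time axis. Let $\rho_i$ be the mean number of entries into phase *i* per slot. Little's law gives

$$n=\sum_i\rho_i\,\mathrm EY_i.$$

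Apply Lemma 1. By (22), the entry counts are uniformly integrable, so $\rho_i\to\mathrm Er_i$ along the chosen subsequence. For $K=\infty$, (24) gives $\rho_i\le\beta^{\,i-i_0}$, which justifies dominated convergence. Since *G* has constant paths,

$$\mu=\sum_im_i\,\mathrm Er_i=\mathrm E\,\mathcal M(G).$$

But $G\le G^*$ by (15), and $\mathcal M$ is strictly increasing. So $G=G^*$ almost surely. This holds for every subsequential limit, which proves property 1.

Now $x_i=\mu\tilde f_i$, and these numbers sum to $\mu=\lim n/W$. The lower bounds of Lemma 1 on the phase counts must therefore be attained. This proves property 2.

*5) Access delay.* Fix $\theta\ge0$ and $l\ge0$. Suppose the packet of entry $\xi$ has suffered exactly *l* collisions and became the HOL packet at the end of slot $s_\xi$. Give that entry the weight $\chi_\xi(k)=e^{-\theta(k-s_\xi)/W}$ for $k>j_\xi$, and give all other entries weight 0. Let $\alpha_l$ and $\alpha_l'$ be the resulting weighted rates of attempts and of successes.

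By step 4 and (22), $\Lambda\to G^*$ in mean. Hence (23) gives $\alpha_l'=p\,\alpha_l+o(1)$. Since each backoff time is drawn independently of the past,

$$\alpha_0=\rho_0\,\mathrm Ee^{-\theta Y_0/W},\qquad \alpha_{l+1}=(\alpha_l-\alpha_l')\,\mathrm Ee^{-\theta Y_{l+1}/W}.$$

Therefore

$$\mathrm E\big[e^{-\theta X/W};N=l\big]=\frac{\alpha_l'}{\rho_0}\to p(1-p)^l\prod_{j=0}^l\mathrm Ee^{-\theta w_jZ}.$$

At $\theta=0$ these limits sum to 1, so $(N,X/W)$ converges in law to $(N^*,X^*)$.

There are only *n* HOL packets, so Little's law gives $\mathrm E[X]\le n/\rho_0$. Also $n/(W\rho_0)\to\mu/\sigma(G^*)=\mathrm E[X^*]$. Fatou's lemma gives the matching lower bound, which proves property 3.

*6) Higher moments.* Let $K=\infty$ and $1-p<q^k$. Choose $k'>k$ with $1-p<q^{k'}$, and take $\beta<q^{k'}$ in step 2. The backoff time in phase *i* is independent of the event that phase *i* is reached. By Minkowski's inequality and (24),

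$$\|X\|_{k'}\le\sum_i\|Y_i\|_{k'}\,\beta^{(i-i_0)/k'}\le CW.$$

Thus $(X/W)^k$ is uniformly integrable, and its mean converges to the finite value $\mathrm E[(X^*)^k]$.

If $1-p\ge q^k$, then

$$\mathrm E[(X^*)^k]\ge\sum_lp(1-p)^lq^{-lk}\,\mathrm E[Z^k]=\infty,$$

and Fatou's lemma gives $\mathrm E[(X/W)^k]\to\infty$. This proves property 4. □

## REFERENCES

[1] L. Dai and T. T. Lee, "Buffered Aloha with *K*-Exponential Backoff, Part II: Delay analysis," arXiv:0907.4254, 2009.

[2] T. T. Lee and L. Dai, "Buffered Aloha with *K*-Exponential Backoff, Part I: Stability and throughput analysis," arXiv:0907.4251, 2009.

[3] G. Bianchi, "Performance analysis of the IEEE 802.11 distributed coordination function," *IEEE J. Sel. Areas Commun.*, vol. 18, no. 3, 2000.

[4] B.-J. Kwak, N.-O. Song, and L. E. Miller, "Performance analysis of exponential backoff," *IEEE/ACM Trans. Netw.*, vol. 13, no. 2, 2005.

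[5] A. Kumar, E. Altman, D. Miorandi, and M. Goyal, "New insights from a fixed-point analysis of single cell IEEE 802.11 WLANs," *IEEE/ACM Trans. Netw.*, vol. 15, no. 3, 2007.

[6] J.-W. Cho and Y. Jiang, "Fundamentals of the backoff process in 802.11: Dichotomy of the aggregation," arXiv:0904.4155.

[7] C. Bordenave, D. McDonald, and A. Proutière, "A particle system in interaction with a rapidly varying environment: Mean field limits and applications," arXiv:math/0701363.

[8] G. Sharma, A. Ganesh, and P. Key, "Performance analysis of contention based medium access control protocols," *IEEE Trans. Inf. Theory*, vol. 55, no. 4, 2009.

[9] M. Benaïm and J.-Y. Le Boudec, "A class of mean field interaction models for computer and communication systems," *Perform. Eval.*, vol. 65, 2008.

[10] J.-W. Cho, J.-Y. Le Boudec, and Y. Jiang, "On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol," arXiv:1106.6328.

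[11] L. Barletta and F. Borgonovo, "Stability and instability conditions for slotted Aloha with exponential backoff," arXiv:1702.00991.

[12] R. Combes, F. Mathieu, and T. Bonald, "Exponential backoff: Meta-stability and implicit admission control," arXiv:2609.37073.

[13] D. Freedman, "The Poisson approximation for dependent events," *Ann. Probab.*, vol. 2, 1974.
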